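# Tight VC Dimension Bounds for Single-Spike Networks with Rectangular Pulses and Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the largest VC dimension and pseudo dimension of networks of spiking neurons with rectangular pulses, when the network is a simple directed graph that may contain cycles and every neuron fires at most once. For $C$ connections, fixed delays and programmable weights the answer is $\Theta(C\log^2 C)$, against $\Theta(C\log C)$ for feedforward networks. For $N$ nodes, $N\le C\le N^2$ connections and programmable delays it is $\Theta(CN\log(2+C/N))$, against $\Theta(CN)$. Thus feedback adds capacity although no neuron is used twice. The lower bounds hold for binary inputs.

## 1. Introduction and Definitions

Biological neural circuits are rich in lateral and feedback connections, but a fast computation leaves each neuron time for very few spikes. Can cycles be of any use if each neuron fires at most once? We study this question for the VC dimension of networks with rectangular pulses.

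For feedforward networks of this kind with $C$ connections, Maass and Schmitt [9] showed that the VC dimension can be quadratic in $C$. For depth $D$, Schmitt [12] proved the upper bound $O(CD\log(CD))$, and the lower bound $\Omega(CD)$ using programmable delays. The upper bound rests on an induction over the levels of the network and hence on the absence of cycles. Its extension to nonlinear synapses [13] and recent region counts for single-spike networks [3, 15] also concern feedforward networks. Bounds for recurrent networks are known in models where units act repeatedly [6, 8], and they grow with the number of steps or spikes.

Here we determine what becomes of the bounds of [12] when cycles are admitted and the neuron model is kept. With fixed delays, feedforward networks have VC dimension $O(C\log C)$ at every depth. Our main construction shows that cycles raise this to $\Omega(C\log^2C)$, and we prove that no network with fixed delays does better. With programmable delays, cycles raise the maximum for $N$ nodes from $\Theta(N^3)$ to $\Theta(N^3\log N)$. In both cases the gain comes from letting the order in which the neurons act vary between computations. Rivest [10] observed that cycles can save a constant factor in monotone Boolean circuits in a similar way.

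A *network* is a finite directed graph without loops, parallel connections or isolated nodes. Connections $u\to v$ and $v\to u$ may both be present. We write $N$ for the number of all nodes and $C$ for the number of connections. The *input nodes* are those with no incoming connection, and one node with no outgoing connection is the *output node*. A connection $u\to v$ has a weight $w_{uv}\in\mathbb R$ and a delay $d_{uv}>0$. A non-input node $v$ has a threshold $\theta_v>0$, and we denote its fan-in by $n_v$. Summing over these nodes gives $\sum_v(n_v+1)\le 2C$.

An input assigns a firing time in $\mathbb R\cup\{\infty\}$ to each input node, where $\infty$ means silence. A spike of $u$ at time $t_u$ causes in $v$ a pulse of height $w_{uv}$ on the interval $[t_u+d_{uv},\,t_u+d_{uv}+1)$. The *potential* $P_v$ is the sum of these pulses, and

$$t_v=\min\{t: P_v(t)\ge\theta_v\},\qquad \min\emptyset=\infty. \tag{1}$$

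A network is *feedforward* if it is acyclic. Zero delays, which [12] permits, add nothing in that case. If $\lambda(v)$ is the length of a longest path ending in $v$, then increasing each $d_{uv}$ by $\lambda(v)-\lambda(u)$ merely shifts $t_v$ by $\lambda(v)$.

Since delays are positive, simulation forward in time gives a solution of (1) even in the presence of cycles. This solution is unique. Otherwise let $\tau$ be the earliest time of a spike that occurs in only one of two solutions. The spikes before $\tau$ agree, so the potentials agree up to and including time $\tau$, a contradiction. The same argument gives uniqueness if, for some nodes, (1) is replaced by an equation

$$t_v=\infty\qquad\text{or}\qquad t_v=t_u+d_{uv}+a\quad(a\in\{0,1\}). \tag{2}$$

A potential changes only at endpoints of pulses, so in every computation each non-input node satisfies some equation of the form (2). Following these equations backwards expresses a finite firing time as an input time, plus the delays along a simple path, plus an integer in $\{0,\dots,N-1\}$. As in [12], we call this expression a *symbolic output*.

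Some parameters of a network are declared *programmable*, and the others are fixed. With *binary coding* an input node fires at time 0 (it is *on*) or is silent, and the output is 1 exactly if the output node fires. The *VC dimension* is the largest size of a set of inputs that is *shattered*, that is, on which all binary output patterns can be programmed. The *pseudo dimension* is the largest $m$ for which there are inputs $s_1,\dots,s_m$ and values $y_1,\dots,y_m\in\mathbb R\cup\{\infty\}$ such that the tests $t_{\rm out}(s_i)<y_i$ can be given all $2^m$ outcomes. It is at least the VC dimension. We therefore prove upper bounds for the pseudo dimension with arbitrary inputs, and lower bounds for the VC dimension with binary inputs.

Finally, we extend the notion of depth. A node is *live* on an input if it fires on that input for some values of the programmable parameters. A network has *active depth* at most $D$ on a set $X$ of inputs if, for every $s\in X$, the nodes live on $s$ induce an acyclic graph with no path of more than $D$ connections. This graph may depend on $s$. Throughout, $\log$ has base 2.

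## 2. Upper Bounds

We begin with fixed delays, where any subset of the weights and thresholds may be programmable. The *firing table* of a parameter assignment on inputs $s_1,\dots,s_m$ is the matrix whose $i$-th row lists the firing times of all nodes on $s_i$. Pseudo dimension $m$ requires at least $2^m$ different tables. With cycles there is no order in which to process the nodes, so we process the inputs instead, in random order.

**Theorem 1** *A network with $C$ connections and fixed delays has pseudo dimension $O(C\log^2C)$, whether or not it contains cycles.*

**Proof.** We predict each row of a table from the earlier rows and record only where the prediction fails. The bound on the number of failures is the familiar leave-one-out, or backwards, analysis [5, 14].

Fix $s_1,\dots,s_m$. There are finitely many symbolic outputs and hence finitely many tables. Consider one table. For a non-input node $v$ and a row $i$, let $K_{v,i}\subseteq\mathbb R^{n_v+1}$ be the set of weights and thresholds of $v$ satisfying

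$$\theta_v\ge1,\qquad P_v(t)\le\theta_v-1\ \text{ for all }t<t_v,\qquad P_v(t_v)\ge\theta_v\ \text{ if }t_v<\infty,$$

where all firing times are taken from row $i$. This is a closed convex polyhedron, and each of its points makes row $i$ satisfy (1) at $v$. The sets $K_{v,1},\dots,K_{v,m}$ have a common point, namely a large multiple of the parameters of $v$ that produced the table.

For a set $I$ of rows let $g_v(I)$ be the unique point of least Euclidean norm in $\bigcap_{i\in I}K_{v,i}$, with $g_v(\emptyset)=0$. This point depends only on the rows in $I$. We claim that

$$\bigl|\{i\in I: g_v(I\setminus\{i\})\notin K_{v,i}\}\bigr|\le n_v+1. \tag{3}$$

For $I\neq\emptyset$, the open ball of radius $\|g_v(I)\|$ about the origin and the sets $K_{v,i}$, $i\in I$, have no common point. By Helly's theorem the same holds for a subfamily of at most $n_v+2$ sets, and this subfamily must contain the ball. Hence some $I'\subseteq I$ with $|I'|\le n_v+1$ has $\|g_v(I')\|=\|g_v(I)\|$. For $i\in I\setminus I'$, uniqueness of the minimizer gives $g_v(I\setminus\{i\})=g_v(I)\in K_{v,i}$. This proves (3).

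Given an ordering of the rows, let $I_i$ be the set of rows preceding row $i$. Call $(v,i)$ a *surprise* if $g_v(I_i)\notin K_{v,i}$. Choose the ordering uniformly at random. Conditioned on the set of the first $j$ rows, the $j$-th row is uniform in that set. By (3) it is a surprise for $v$ with probability at most $(n_v+1)/j$. The expected number of surprises is therefore at most $2C(1+\ln m)$. By Markov's inequality, with probability at least $1/2$ there are at most

$$q=4C(1+\ln m)$$

surprises. This holds for every table. So there is a single ordering under which at least half of all tables have at most $q$ surprises. Fix this ordering.

The *record* of a table lists each surprise $(v,i)$ together with an equation of the form (2) that $v$ satisfies in row $i$. One equation suffices because $v$ fires at most once. There are at most $m\sum_v(2n_v+1)\le3Cm$ possible entries, and so at most $(3Cm+1)^q$ records with at most $q$ entries.

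The record determines the table. Suppose that two tables have the same record and agree on the rows in $I_i$. Then they have the same points $g_v(I_i)$. In both tables, row $i$ solves the following system on input $s_i$: a node $v$ with a surprise obeys its recorded equation, and every other non-input node obeys (1) with the parameters $g_v(I_i)$. This system has at most one solution, so the tables agree in row $i$. By induction they are equal.

Pseudo dimension $m$ thus implies

$$m\le 1+4C(1+\ln m)\log(3Cm+1).$$

For $m\ge C$ this says $m=O(C\log^2m)$, whence $m=O(C\log^2C)$. $\square$

The other two bounds use the standard fact that $h$ affine functions on $\mathbb R^n$ have at most $(2h+1)^n$ sign vectors in $\{-,0,+\}^h$. The next theorem adapts the counting arguments of Baum and Haussler [2] and Schmitt [12], and is included for comparison.

**Theorem 2** *Consider a network with $C$ connections and fixed delays. If it is feedforward, its pseudo dimension is $O(C\log C)$. If it has active depth at most $D$ on $X$, its pseudo dimension on $X$ is $O(CD\log C)$.*

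**Proof.** Suppose that the spikes arriving at $v$ are known on some of $m$ inputs. The firing times of $v$ on these inputs are determined by the signs of $P_v(t)-\theta_v$ at the endpoints of the pulses. These are at most $2Cm$ linear functions of $n_v+1$ parameters, so there are at most $(4Cm+1)^{n_v+1}$ outcomes.

In a feedforward network we treat the nodes in topological order and obtain at most $(4Cm+1)^{2C}$ tables. For active depth $D$, where we may assume $D\le C$, we make $D$ passes. In pass $\lambda$ each node is treated on those inputs on which it is live and a longest path of live nodes ending in it has length $\lambda$. Its incoming spikes on these inputs are known from earlier passes. This gives at most $(4Cm+1)^{2CD}$ tables. Comparing the two counts with $2^m$ proves the claims. $\square$

For programmable delays the decisive quantity is the number of simple paths.

**Theorem 3** *A network with $N$ nodes and $C$ connections has pseudo dimension $O(CN\log(2+C/N))$, even if all delays, weights and thresholds are programmable. For feedforward networks the bound improves to $O(CN)$.*

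**Proof.** Let $\Pi$ be the number of simple paths that start in an input node. Such a path is specified by its first node and a choice of at most one outgoing connection at each node. The inequality of arithmetic and geometric means gives $\Pi\le N(1+C/N)^N$. In an acyclic graph a path is determined by its set of nodes, so $\Pi\le2^N$.

Fix $(s_1,y_1),\dots,(s_m,y_m)$. For each $i$, list all sums of a finite input time of $s_i$, the delays along a simple path from that input node, at most one further delay, and an integer in $\{0,\dots,N\}$. Add $y_i$ to the list if it is finite. The list consists of at most $E=\Pi(C+1)(N+1)+1$ affine functions of the delays, and it contains all symbolic outputs and pulse endpoints on $s_i$. The differences within the $m$ lists have at most $(2mE^2+1)^C$ sign vectors.

Next consider the functions $\sum_{u\in A}w_{uv}-\theta_v$ for all non-input nodes $v$ and all sets $A$ of predecessors of $v$. Since $n_v<N$, they have at most

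$$\prod_v(2^{n_v+1}+1)^{n_v+1}\le2^{2C(N+1)}$$

sign vectors.

Let two parameter assignments agree in all these signs. Evaluate the symbolic outputs of the first at the delays of the second, leaving silent nodes silent. At each node the pulse endpoints keep their order, ties included, and the same sets of pulses reach the threshold. The resulting times therefore solve (1) for the second assignment, and by uniqueness they are its firing times. The comparisons with the $y_i$ also agree. Hence pseudo dimension $m$ implies

$$m\le C\log(2mE^2+1)+2C(N+1).$$

As $C\le N^2$, this gives $m=O(C\log\Pi+CN)$, and both claims follow. $\square$

## 3. Lower Bounds

We now show that all bounds of the previous section are attained. Both constructions read digits that are stored in a parameter, as in the bit extraction arguments of [1, 9, 12].

For weights there is an obstacle. A weight affects only one neuron, and this neuron fires only once. Its firing time can reveal a digit of the weight, provided that the more significant digits are already known and have been subtracted. We obtain those digits from other neurons. Each digit is assigned to an edge of a hypercube and stored at both endpoints, a form of replication known from storage codes [4]. A neuron then learns its leading digits from its neighbours, which learn theirs from their own neighbours, and so on. On the hypercube this recursion never consults a neuron twice. Cycles arise because neighbours exchange roles from one input to another.

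**Theorem 4** *For all sufficiently large $C$ and all $D\ge4$ there is a network with at most $C$ connections and with fixed delays and thresholds that shatters a set of*

$$\Omega\bigl(C\log C\cdot\min\{D,\log C\}\bigr)$$

*binary inputs and has active depth at most $D$ on this set. For $D=4$ the network is feedforward.*

**Proof.** Let $L,b,n$ be positive integers, to be chosen at the end, and let $B=2^b$. In the following, $u$ ranges over $\{0,1\}^L$, and $1\le i\le n$, $1\le j\le L$, $1\le c\le B-1$. We write $u^j$ for $u$ with coordinate $j$ flipped, and put

$$\sigma_j=B^{L-j},\qquad \tau(j,c)=2Bj-c,\qquad G=2^LL(B-1).$$

Time is measured in units of $1/(2BL+3)$, so that a pulse lasts $2BL+3$ units.

The input nodes are $z$, $x_i$, $y_{u,j,c}$ and $f_{u,j,c}$. The remaining nodes are memory nodes $M_u$, detectors $Q_{u,j,c}$, readout nodes $R_{u,j,c}$ and the output node. The table lists all connections. Only the weights $W_{i,u}$ are programmable.

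| Node | Threshold | Source | Weight | Delay |
|---|---|---|---|---|
| $M_u$ | $B^L$ | $x_i$ | $W_{i,u}$ | $1$ |
| | | $y_{u,j,B-1}$ | $B^L-(B-1)\sigma_j$ | $\tau(j,B-1)$ |
| | | $y_{u,j,c}$ for $c<B-1$ | $\sigma_j$ | $\tau(j,c)$ |
| | | $Q_{u^j,j,c}$ for $j<L$ | $-\sigma_j$ | $1$ |
| $Q_{u,j,c}$ | $2$ | $y_{u,j,c}$ | $1$ | $1$ |
| | | $M_u$ | $1$ | $1/2$ |
| | | $z$ | $-1$ | $\tau(j,c)+1$ |
| $R_{u,j,c}$ | $2$ | $Q_{u,j,c}$ | $1$ | $1$ |
| | | $Q_{u,j,c+1}$ if $c<B-1$ | $-1$ | $1$ |
| | | $f_{u,j,c}$ | $1$ | $2BL+1$ |
| output | $G+1$ | every $R_{u,j,c}$ | $1$ | $1$ |
| | | $z$ | $G$ | $1/2$ |

There are at most $n2^L+9G$ connections.

*The inputs.* We use one input for each triple $(i,e,\beta)$, where $e$ is an edge of the hypercube and $0\le\beta<b$. Fix an endpoint $r$ of $e$ and write $e=\{r,r^k\}$. For $u\ne r$ let $j(u)$ be the first coordinate in which $u$ differs from $r$. Exactly the following input nodes are on:

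- $z$ and $x_i$;
- $y_{u,j(u),c}$ for all $u\ne r$ and all $c$;
- $f_{r^k,k,c}$ for all $c$ whose bit $\beta$ equals 1.

*The weights.* Let a desired output be given for each triple. Let $a_i(u,j)\in\{0,\dots,B-1\}$ be the number whose bit $\beta$ is the output desired for $(i,\{u,u^j\},\beta)$. Then

$$a_i(u,j)=a_i(u^j,j). \tag{4}$$

Set $W_{i,u}=\sum_j a_i(u,j)\sigma_j$, which is less than $B^L$.

*The computation.* Fix a triple and write $a(u,j)$ for $a_i(u,j)$. No pulse begins before time $1/2$, so none ends before $t^*=2BL+7/2$. At time $t^*$ the pulse from $z$ in the output node ends, and from then on this node cannot fire. We may therefore confine the analysis to times before $t^*$, during which no pulse ends. A detector $Q_{u,j,c}$ can fire only if $y_{u,j,c}$ is on, that is, only if $u\ne r$ and $j=j(u)$.

We claim that for $u\ne r$ and $j=j(u)$,

$$Q_{u,j,c}\text{ fires if and only if }a(u,j)\ge c,\text{ and then no later than }2Bj-\tfrac12. \tag{5}$$

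We use induction on $j$. First consider the neighbours $u^h$ of $u$. For $h<j$ we have $j(u^h)=h$. For $h>j$ we have $j(u^h)=j\ne h$. For $h=j$ either $u^h=r$ or $j(u^h)>h$. Hence $M_u$ can be inhibited only by the detectors $Q_{u^h,h,c}$ with $h<j$.

By the induction hypothesis and (4), exactly $a(u,h)$ of these detectors fire for each $h<j$. Their pulses arrive by time $2B(j-1)+1/2$, which precedes $\tau(j,B-1)$. Together with the pulse from $x_i$ they contribute

$$\rho=W_{i,u}-\sum_{h<j}a(u,h)\sigma_h,\qquad\text{where}\quad a(u,j)\sigma_j\le\rho<(a(u,j)+1)\sigma_j.$$

Before time $\tau(j,B-1)$ the potential of $M_u$ is at most $W_{i,u}<B^L$. Afterwards it changes only at the times $\tau(j,c)$, for $c=B-1,\dots,1$ in this order, when it becomes $\rho+B^L-c\sigma_j$. This value reaches $B^L$ exactly if $c\le a(u,j)$. Thus $M_u$ fires at time $\tau(j,a(u,j))$ if $a(u,j)\ge1$, and is silent otherwise.

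The detector $Q_{u,j,c}$ fires exactly if the pulse from $M_u$ arrives before the inhibition from $z$ at time $\tau(j,c)+1$. This means $a(u,j)\ge c$. It then fires at time $\tau(j,a(u,j))+1/2\le 2Bj-1/2$, which proves (5).

All detector pulses have arrived before time $2BL+1$. Since $j(r^k)=k$, a readout node fires exactly if it is $R_{r^k,k,c}$ with $c=a(r^k,k)$ and bit $\beta$ of $c$ equals 1. In that case the output node fires at time $2BL+2<t^*$. So the output is bit $\beta$ of $a(r^k,k)$, as desired. The hypercube has $L2^{L-1}$ edges, and hence the network shatters $n2^{L-1}Lb$ inputs.

*Active depth.* Detectors whose node $y_{u,j,c}$ is off are not live. Give rank 0 to the input nodes. For $u\ne r$ give rank $2j(u)-1$ to $M_u$ and rank $2j(u)$ to $Q_{u,j(u),c}$. Give rank $2L+1$ to $M_r$ and the readout nodes, and rank $2L+2$ to the output node. The rank increases along every connection between these nodes, so the active depth is at most $2L+2$. For $L=1$ no detector feeds a memory node, and the network is feedforward.

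*Choice of sizes.* Take

$$b=\lfloor\tfrac13\log C\rfloor,\qquad L=\min\{b,\lfloor D/2\rfloor-1\},\qquad n=\lfloor C/2^{L+1}\rfloor.$$

For large $C$ we have $9G\le3C^{2/3}\log C\le C/2$, so there are at most $C$ connections. Moreover $2L+2\le D$, and the shattered set has at least $CLb/8$ elements. $\square$

Together with Theorems 1 and 2 this settles the case of fixed delays.

**Corollary 5** *Among networks with at most $C$ connections and fixed delays, the largest VC dimension and the largest pseudo dimension are $\Theta(C\log^2C)$. For feedforward networks they are $\Theta(C\log C)$. On input sets where the active depth is at most $D$, with $D\ge4$, they are $\Theta(C\log C\cdot\min\{D,\log C\})$.*

The feedforward order is the one known for threshold circuits [2, 7]. If depth is read as active depth, then the expression $CD\log(CD)$ of [12] is attained by the weights alone for $4\le D\le\log C$. Beyond that point further depth adds at most a constant factor.

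We turn to programmable delays. A digit in base $B$ can be extracted from a delay by letting one of $B$ candidate neurons fire. In a feedforward network the other candidates are then wasted. With cycles they can be offered again in later steps, so that $O(N)$ neurons suffice for $N$ digits.

**Theorem 6** *For all sufficiently large $N$ and all $C$ with $N\le C\le N^2$ there is a network with at most $N$ nodes, at most $C$ connections, binary inputs, and fixed weights and thresholds that has VC dimension $\Omega(CN\log(2+C/N))$. Under the same conditions there is a feedforward network with VC dimension $\Omega(CN)$.*

**Proof.** For integers $1\le J\le T$ we construct a network with at most $\kappa T$ nodes and $\kappa TJ$ connections, where $\kappa$ is an absolute constant, that has VC dimension $\Omega(T^2J\log(4J))$. The first claim follows with $T=\lfloor N/\kappa\rfloor$ and $J=\min\{T,\lfloor C/N\rfloor\}$. Let $B=2^b$ be the largest power of two with $B^2\le16J$. Then $b\ge2$ and $b>\frac12\log(4J)$.

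*Relays.* To each step $\ell\in\{1,\dots,T\}$ and digit $a\in\{0,\dots,B-1\}$ we assign the *relay*

$$v(\ell,a)=\begin{cases}(1,\ \ell+a)&\text{if $\ell$ is odd,}\\ (0,\ \ell+(B+1)a)&\text{if $\ell$ is even.}\end{cases}$$

There are only $O(T+B^2)=O(T)$ different relays, and the $B$ relays of any one step are distinct. Moreover,

$$\text{the pair }\bigl(v(\ell-1,a'),\,v(\ell,a)\bigr)\text{ determines }\ell,\ a'\text{ and }a. \tag{6}$$

Indeed, the first coordinates give the parity of $\ell$. The second coordinates differ by $1+(B+1)a-a'$ for even $\ell$ and by $1+a-(B+1)a'$ for odd $\ell$. This difference determines $a$ and $a'$, and then $\ell$ follows.

Call a word $a_1\dots a_T$ of digits *admissible* if the relays $v(\ell,a_\ell)$ are pairwise distinct. Suppose that $v(\ell',a')=v(\ell,a)$ with $\ell'<\ell$. Then $\ell-\ell'$ is even. It equals $a'-a$ for odd $\ell$ and $(B+1)(a'-a)$ for even $\ell$. In both cases $a'-a\in\{2,4,\dots,B-2\}$. Thus fewer than $B/2$ earlier steps can conflict with step $\ell$, and once their digits are chosen each excludes at most one value of $a_\ell$. Hence there are at least $(B/2)^T\ge2^{Tb/2}$ admissible words.

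Regard these words as strings of $Tb$ bits with positions $(\ell,\beta)$. By Sauer's lemma [11], a family of more than $\sum_{h\le d}\binom{Tb}{h}$ such strings takes all patterns on some set of more than $d$ positions. Since $\sum_{h\le Tb/10}\binom{Tb}{h}\le2^{0.47\,Tb}$, the admissible words take all patterns on a set $Z$ of more than $Tb/10$ positions.

Put $\sigma_\ell=B^{-\ell}/4$, $\varepsilon=\sigma_T$ and $\tau_\ell=4\ell+4$. For a word $a_1\dots a_T$ and $0\le\ell\le T$ define the remainder

$$\xi_\ell=\sum_{h>\ell}a_h\sigma_h .$$

It is a multiple of $\varepsilon$ in $[0,\sigma_\ell)$.

*Storage.* In this proof pulses have their original length 1, and weights and delays equal 1 unless stated otherwise. There are input nodes $x_1,\dots,x_T$ and $y_1,\dots,y_J$, and nodes $H_1,\dots,H_J$ of threshold 2. Node $H_j$ has connections from $y_j$ and from every $x_i$. The delays of the $TJ$ connections $x_i\to H_j$ are the only programmable parameters. Each is set to $1+\xi_0$ for an admissible word of its own.

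Every input that we use turns on exactly one $x_i$ and one $y_j$. Then only $H_j$ fires among the storage nodes, at time $1+\xi_0$, where from now on $a_1\dots a_T$ is the word stored at $(i,j)$.

*Extraction.* Each relay $v$ consists of two nodes $v^+,v^-$ with identical thresholds and incoming connections, so they fire together. An extra relay $v_0$ has threshold 1 and connections of delay 3 from all $H_j$. It fires at time $\tau_0+\xi_0$. All other relays have threshold 2, and their incoming connections are of two kinds.

- A *link* of delay $d$ from relay $u$ consists of a connection from $u^+$ with weight 1 and delay $d$, and one from $u^-$ with weight $-1$ and delay $d+\varepsilon$. If $u$ fires at time $t$, the link contributes $+1$ on $[t+d,t+d+\varepsilon)$.
- A *window* for step $\ell$ consists of connections from two input nodes $z_\ell^+,z_\ell^-$ that are always on, with weights $1,-1$ and delays $\tau_\ell,\tau_\ell+\sigma_\ell$. It contributes $+1$ on $[\tau_\ell,\tau_\ell+\sigma_\ell)$.

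In both cases the contribution is $-1$ on the same interval shifted by 1, and 0 elsewhere.

For each $(\ell,a)$, the relay $v(\ell,a)$ receives a window for step $\ell$ and links of delay $4-a\sigma_\ell$ from all relays of step $\ell-1$. The only relay of step 0 is $v_0$. By (6) there is at most one link for each ordered pair of relays, so no parallel connections arise. This part has $O(TB^2)=O(TJ)$ connections.

We claim that $v(\ell,a_\ell)$ fires at time $\tau_\ell+\xi_\ell$ for $\ell=1,\dots,T$, and that all other relays except $v_0$ are silent. By uniqueness it suffices to check that these times satisfy (1).

Every link has a delay in $(15/4,4]$. Consider the relay that fires in step $\ell-1$, where $1\le\ell\le T+1$. All links leaving it, including those installed for other steps, have their positive part in $(\tau_\ell-\frac14,\tau_\ell+\frac12)$ and their negative part in $(\tau_\ell+\frac34,\tau_\ell+\frac32)$. The same holds for the windows for step $\ell$. All these intervals, over all $\ell$, are pairwise disjoint. Hence a relay has potential at least 2 exactly when, for some $\ell$, the positive part of its window for step $\ell$ overlaps that of its link from the relay that fires in step $\ell-1$.

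Only the relays $v(\ell,a)$ have a window for step $\ell$. For $v(\ell,a)$ the positive part of the link has length $\varepsilon$ and begins at $\tau_\ell+\xi_{\ell-1}-a\sigma_\ell$. Since $\xi_{\ell-1}$ and $\sigma_\ell$ are multiples of $\varepsilon$, there is an overlap exactly if

$$0\le\xi_{\ell-1}-a\sigma_\ell<\sigma_\ell,$$

that is, if $a=a_\ell$. The overlap then begins at $\tau_\ell+\xi_\ell$. By admissibility this happens to each relay in at most one step, so it is the first time the relay reaches its threshold. The claim follows.

*Readout.* Add input nodes $p_1,\dots,p_T$. For each relay $v\ne v_0$ add an input node $f_v$ and two nodes $F_v,R_v$. Node $F_v$ has threshold 1, a connection from $f_v$, and a connection of delay $\tau_\ell$ from $p_\ell$ for each step $\ell$ to which $v$ is assigned. Node $R_v$ has threshold 2 and connections from $F_v$ and $v^+$. The output node has threshold 1 and connections from all $R_v$. This adds $O(T)$ nodes and $O(TB)$ connections.

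To ask for position $(\ell,\beta)$ we turn on, among the new input nodes, $p_\ell$ and those $f_{v(\ell,a)}$ for which bit $\beta$ of $a$ is 0. For such $a$ the node $F_{v(\ell,a)}$ spends its only spike at time 1. For the other digits $a$ it fires at time $\tau_\ell$. All remaining nodes $F_v$ are silent.

Node $R_v$ fires exactly if $F_v$ and $v^+$ fire less than one time unit apart. By the claim, this happens exactly if $v=v(\ell,a_\ell)$ and bit $\beta$ of $a_\ell$ is 1. The network thus outputs bit $(\ell,\beta)$ of the word stored at $(i,j)$. The $TJ$ words can be chosen independently, so the inputs with $(\ell,\beta)\in Z$ form a shattered set of size $TJ|Z|>T^2Jb/10$.

For the feedforward claim take $B=4$ and $v(\ell,a)=(\ell,a)$ instead. Then (6) still holds, every word is admissible, and the network is acyclic. It has $O(T)$ nodes and $O(TJ)$ connections, and it shatters $2T^2J$ inputs. $\square$

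The feedforward part is the lower bound of [12] for depth of order $N$, achieved with fewer input nodes. Combining Theorems 3 and 6 gives our last result.

**Corollary 7** *Let $N\le C\le N^2$. Among networks with at most $N$ nodes, at most $C$ connections and programmable delays, the largest VC dimension and the largest pseudo dimension are $\Theta(CN\log(2+C/N))$. For feedforward networks they are $\Theta(CN)$. If only the number of nodes is restricted, the two orders are $\Theta(N^3\log N)$ and $\Theta(N^3)$.*

For $C$ of order $N^2$ and $D$ of order $N$, the expression $CD\log(CD)$ of [12] is therefore too large by a factor of order $\log N$ for feedforward networks, while it gives the correct order once cycles are allowed.

## References

[1] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* **20**(63), pp. 1–17, 2019.

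[2] E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation* **1**, pp. 151–160, 1989.

[3] D. Dold, D. Elbrächter, and P. Petersen. Upper bounds on the number of causal pieces in spiking neural networks. arXiv:2610.22484, 2026.

[4] S. El Rouayheb and K. Ramchandran. Fractional repetition codes for repair in distributed storage systems. In *Proc. 48th Allerton Conference*, 2010.

[5] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* **115**, pp. 248–292, 1994.

[6] P. Koiran and E. D. Sontag. Vapnik-Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics* **86**, pp. 63–79, 1998.

[7] W. Maass. Neural nets with superlinear VC-dimension. *Neural Computation* **6**, pp. 877–884, 1994.

[8] W. Maass. On the computational complexity of networks of spiking neurons. In *Advances in Neural Information Processing Systems 7*, pp. 183–190, MIT Press, 1995.

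[9] W. Maass and M. Schmitt. On the complexity of learning for spiking neurons with temporal coding. *Information and Computation* **153**, pp. 26–46, 1999.

[10] R. L. Rivest. The necessity of feedback in minimal monotone combinational circuits. *IEEE Transactions on Computers* **C-26**, pp. 606–607, 1977.

[11] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A* **13**, pp. 145–147, 1972.

[12] M. Schmitt. VC dimension bounds for networks of spiking neurons. In *Proc. European Symposium on Artificial Neural Networks*, 1999.

[13] M. Schmitt. On the sample complexity of learning for networks of spiking neurons with nonlinear synaptic interactions. Electronic Colloquium on Computational Complexity, Report TR04-033, 2004.

[14] R. Seidel. Backwards analysis of randomized geometric algorithms. In J. Pach (ed.), *New Trends in Discrete and Computational Geometry*, pp. 37–67, Springer, 1993.

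[15] M. Singh, G. Montúfar, and G. Kutyniok. Polyhedral geometry of time-to-first-spike neural networks. arXiv:2609.11227, 2026.
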